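# Submodular Maximization under a Known Supermodular Constraint: Optimal Guarantees with Polynomially Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a monotone submodular function under a budget on a monotone supermodular cost of curvature at most $\gamma$, in the sense of Srivastava and Teng. Their greedy algorithm obtains a $1-e^{-(1-\gamma)}$ fraction of the optimum and may exceed the budget by a factor $K=(2-\gamma)/(1-\gamma)$. We determine the best possible ratio when the cost is known, the objective is accessed through polynomially many value queries, and other computation is unrestricted.

With no overflow, the answer for every $\gamma\in(0,1)$ is $\min\{1/2,\,1-e^{-t_\gamma}\}$, where $t_\gamma$ solves an explicit equation involving a Poisson expectation. As $\gamma\to1$, this ratio is asymptotic to $12^{1/3}(1-\gamma)^{2/3}$, which is polynomially larger than the greedy guarantee. When individual elements have small value, we also determine the entire trade-off between value and overflow. The lower bounds are unconditional. The algorithms run in polynomial time for sums of convex, $K$-doubling functions of integer loads given in unary. Finally, we show that the optimal contention resolution guarantee for these budgets is $\Theta((1-\gamma)^{2/3})$, both offline and online with a known arrival order.

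## 1 Introduction

Selecting a valuable subset under a budget is a basic task in data mining and machine learning. For a monotone submodular value and an additive cost, its approximability is settled: the ratio $1-1/e$ is attainable [18], and polynomially many value queries cannot improve it [15].

Costs are often not additive, because selected elements interfere or must coordinate with one another. Srivastava and Teng [17] model such costs as supermodular functions. They introduce a curvature parameter that stays bounded away from one for natural superlinear costs, and they analyze a greedy algorithm in terms of it. Their tightness result concerns that one algorithm. We ask what the best algorithm can achieve, and we answer this question for known costs.

### 1.1 Algorithmic Characterizations

Let $V$ be a set of $n$ elements. Let $f$ be submodular and $g$ supermodular, both monotone and zero on the empty set. For a budget $\theta>0$, the problem is
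$$\mathrm{OPT}=\max\{f(S): g(S)\le\theta\}.$$
Write $g(T\mid S)=g(S\cup T)-g(S)$. Following [17], the cost has *curvature at most* $\gamma$ if
$$(1-\gamma)\,g(T\mid S)\le g(T)\qquad\text{whenever } g(T)\ge g(S). \tag{1}$$

In the *known-cost model*, the algorithm is given $g$ and $\theta$, and we count only its value queries to $f$.

Put $K=(2-\gamma)/(1-\gamma)$. Let $\psi$ be the piecewise linear function through $(0,0)$ and the points $(2^i,K^i)$ for $i\ge0$. Define
$$\Psi(t)=\mathbb E\,\psi(\mathrm{Poi}(t)),$$
where $\mathrm{Poi}(t)$ is Poisson with mean $t$. Let $t_\gamma$ be the solution of $\Psi(t_\gamma)=1$, and set
$$\rho(\gamma)=\min\{1/2,\ 1-e^{-t_\gamma}\}.$$

**Theorem 1.1 (Optimal Ratio without Overflow).** *Fix $\gamma\in(0,1)$ and $\varepsilon>0$, and consider known costs of curvature at most $\gamma$.*

1. *A randomized algorithm with polynomially many queries always returns a feasible set, and its expected value is at least $(\rho(\gamma)-\varepsilon)\mathrm{OPT}$.*
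2. *Any randomized algorithm that always returns a feasible set and guarantees expected value $(\rho(\gamma)+\varepsilon)\mathrm{OPT}$ needs $2^{n^{\Omega(1)}}$ queries.*

*Moreover, $\rho(\gamma)=(12^{1/3}+o(1))(1-\gamma)^{2/3}$ as $\gamma\to1$.*

The optimal ratio therefore drops from $1-1/e$ to $1/2$ as soon as the curvature is positive. It stays at $1/2$ until $\gamma\approx0.56$ and then decreases.

| $\gamma$ | Greedy ratio [17] | Greedy overflow bound | $\rho(\gamma)$, no overflow |
|---|---|---|---|
| $1/2$ | 0.393 | 3 | 0.500 |
| $2/3$ | 0.283 | 4 | 0.456 |
| $0.9$ | 0.095 | 11 | 0.280 |
| $0.99$ | 0.010 | 101 | 0.084 |

We next allow overflow, while still comparing with the optimum at budget $\theta$.

**Theorem 1.2 (Value versus Overflow).** *Fix $\gamma\in[0,1)$ and $t,\varepsilon>0$. There is a $\delta>0$ such that, for known costs of curvature at most $\gamma$, polynomially many queries suffice to obtain expected value $(1-e^{-t}-\varepsilon)\mathrm{OPT}$*

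1. *with cost at most $(\Psi(t)+e^{-t})\theta$ on every instance, and*
2. *with cost at most $\Psi(t)\theta$ whenever $\max_v f(v)\le\delta\,\mathrm{OPT}$.*

*With cost at most $\Psi(t)\theta$, the ratio $1-e^{-t}+\varepsilon$ needs $2^{n^{\Omega(1)}}$ queries, even under the assumption in part 2.*

The only step of our algorithms that may take superpolynomial time is the maximization of a *linear* function under a budget on $g$. For a broad explicit class we can avoid it. A *$K$-doubling load cost* has the form
$$g(S)=\sum_e\varphi_e\Big(\sum_{v\in S}a_{ev}\Big).$$
Here the $a_{ev}$ are nonnegative integers, and each $\varphi_e$ is convex and nondecreasing with $\varphi_e(0)=0$ and $\varphi_e(2y)\le K\varphi_e(y)$.

**Theorem 1.3 (Polynomial Time).** *For $K$-doubling load costs, with weights given in unary and rational function values given in tables, the guarantees of Theorems 1.1 and 1.2 are attainable in polynomial time. The lower bound of Theorem 1.2 holds already for $K$-doubling load costs with weights in $\{0,1\}$ and polynomially many terms.*

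The exponent $2/3$ also governs the rounding of fractional solutions. Let $x$ be a convex combination of feasible sets, and let each element $v$ be *active* independently with probability $x_v$. A *$c$-selectable contention resolution scheme* chooses a feasible set of active elements that contains each $v$ with probability at least $cx_v$.

**Theorem 1.4 (Contention Resolution).** *For curvature at most $\gamma<1$ and any fixed, known arrival order, there is an online scheme with $c=K^{-2/3}/20$. No scheme, even an offline one, guarantees $c>t_\gamma$ for all such costs.*

### 1.2 Known Costs and Expensive Objectives in Machine Learning

The known-cost model fits the applications in [17].

**Debating agents.** The cost of a team of language models is a formula in token counts and prices. Evaluating its accuracy requires running the debate on a benchmark.

**Sensor placement.** Coordination costs come from an engineering model, while the quality of a placement may require simulation.

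In such settings, evaluations of $f$ are the scarce resource. Our lower bounds hold however much computation is spent on the cost.

### 1.3 Approximation Results in Similar Problems

The closest work is [17], whose curvature relaxes the elementwise notion of Bai and Bilmes [2]. Its greedy algorithm needs only oracle access to $g$ and is much faster than ours. For additive costs, Theorem 1.2 gives the known curve $1-e^{-\beta}$ at overflow $\beta$ [6]. Constant factors are known for norm budgets [1]. For linear objectives under a convex quadratic budget, Klimm et al. [11] obtain the ratio $t$ with $t+t^2=1$.

Poisson expectations also appear in the minimization of convex load costs [14, 16] and in concave coverage [3]. The relaxation and the load inequality behind Theorem 1.3 are adapted from Makarychev and Sviridenko [14]. A general cost of bounded curvature has no load representation. Our pruning lemma shows that the same bound nevertheless holds after a few deletions.

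We use continuous greedy [4, 7] and partial enumeration [12, 18]. Lemma 3.1 is the supermodular form of a Poisson-process argument of Calinescu et al. [4]. Each node of our hard instance hides a set in the standard way [15, 19]. The new step is to nest these nodes so that a valuable solution cannot exploit its knowledge of the cost. The accumulation of loss over many levels resembles the group Steiner construction of Halperin et al. [9].

Contention resolution was introduced in [5], and its online form in [8]. Our scheme uses a pricing argument in the style of [10] and the duality of [5, 13].

## 2 Background

A set function is submodular if the marginal value of an element outside $S$ is nonincreasing in $S$, and supermodular if it is nondecreasing. For our cost $g$, this implies $\sum_{v\in A}g(v\mid S)\le g(A\mid S)$. It also implies $g(S)+g(T)\le g(S\cup T)$ for disjoint $S,T$.

Our algorithms use curvature only through its consequence
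$$g(S\cup T)\le K\max\{g(S),g(T)\}. \tag{2}$$
In particular, if $N\ge1$ sets each cost at most $\theta$, then
$$g(A_1\cup\dots\cup A_N)\le K^{\lceil\log_2N\rceil}\theta\le K^{2N/3}\theta. \tag{3}$$

The slope of $\psi$ is $1$ on $[0,1]$ and $(K-1)(K/2)^i$ on $[2^i,2^{i+1}]$. Hence $\psi$ is convex, $\psi(y)\ge y$, and $\psi(2y)\le K\psi(y)$. For integers $j\ge1$,
$$\psi(2j)=K\psi(j),\qquad \psi(2j+1)=\tfrac K2\big(\psi(j)+\psi(j+1)\big). \tag{4}$$
If $\varphi$ is convex, nondecreasing and of polynomial growth, then $t\mapsto\mathbb E\,\varphi(\mathrm{Poi}(t))$ is convex and nondecreasing. In particular, $\Psi$ is convex, with $\Psi(0)=0$ and $\Psi(t)\ge t$.

**The exponent $2/3$.** For fixed $y$ and $t=yK^{-2/3}$,
$$e^t\Psi(t)=\sum_{N\ge1}\frac{y^N}{N!}\,\psi(N)K^{-2N/3}.$$
The factor $\psi(N)K^{-2N/3}$ is at most one. As $K\to\infty$, it tends to $1/2$ for $N=3$ and to zero for every other $N$. Thus $\Psi(t)\to y^3/12$, which proves the asymptotic formula in Theorem 1.1.

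**Load costs.** A $K$-doubling load cost is monotone and supermodular. Convexity gives $\varphi_e(y+y')\le\frac K2(\varphi_e(y)+\varphi_e(y'))$. So for $g(S)\le g(T)$,
$$g(S\cup T)\le\tfrac K2\big(g(S)+g(T)\big)\le g(S)+(K-1)g(T).$$
Since $K-1=1/(1-\gamma)$, its curvature is at most $\gamma$.

For a nonnegative vector $z$, let $R(z)$ contain each element $v$ independently with probability $1-e^{-z_v}$.

## 3 Methods and Analysis

### 3.1 Selection based on Continuous Greedy and Pruning

Our subroutine takes a base set $B$, a budget $\vartheta\ge g(B)$, a ground set $W\subseteq V\setminus B$, and a normalized monotone submodular function $h$ on $W$. Call $A\subseteq W$ *admissible* if $g(B\cup A)\le\vartheta$. Let $H$ be the largest value of an admissible set, and let $\mu=\max_{v\in W}h(v)$.

**Algorithm 1** (time $t>0$, accuracy $\varepsilon$)

1. Set $z=0$, $M=\lceil tn^2\rceil$ and $s=(1-\varepsilon)t/M$.
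2. For $j=1,\dots,M$:
   - Estimate each weight $\mathbb E\,h(v\mid R(z))$ to within $\mu/n$.
   - Choose an admissible set $A_j$ of maximum estimated weight.
   - Set $z\leftarrow z+s\mathbf 1_{A_j}$.
3. Apply Lemma 3.2 to the uniform distribution on the sets $B\cup A_j$. Let $A'_j\subseteq A_j$ be the pruned sets, and put $z'=s\sum_j\mathbf 1_{A'_j}$.
4. Draw $O(\varepsilon^{-1}\log\varepsilon^{-1})$ samples of $R(z')$. Return the best sample $R$ satisfying the bound below, or $\varnothing$ if there is none:
$$g(B\cup R)\le\Psi(t)\vartheta+e^{-t}g(B). \tag{5}$$

### 3.2 Main Guarantees

We first compare independent sampling with a union of whole sets.

**Lemma 3.1 (Poisson Comparison).** *Let $A_1,A_2,\dots$ be independent copies of a random set $A$ with marginals $x$. Let $N\sim\mathrm{Poi}(t)$ be independent of them. For every supermodular $g$,*
$$\mathbb E\,g(R(tx))\le\mathbb E\,g(A_1\cup\dots\cup A_N).$$

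*Proof.* Let $Z_y$ be the union of $R(yx)$ with an independent $\mathrm{Poi}(t-y)$ number of copies of $A$. Increasing the first parameter adds each $v$ at rate $x_v$. Increasing the second adds a fresh copy of $A$ at rate one. Therefore
$$\frac d{dy}\mathbb E\,g(Z_y)=\mathbb E\Big[\sum_{v\in A}g(v\mid Z_y)-g(A\mid Z_y)\Big]\le0.$$
Compare $y=t$ with $y=0$. ∎

By (3), a union of $N$ feasible sets costs at most $\psi(N)\theta$ when $N$ is a power of two. We need this bound for every $N$. For three sets, we would like to divide the third between the other two. This can fail if one element is expensive next to both of them. Since those two sets are independent, such elements can be predicted and deleted in advance.

**Lemma 3.2 (Pruning).** *For all $N_0\ge1$ and $\eta>0$ there is a number $b=b(K,N_0,\eta)$ with the following property. Consider any distribution on sets that contain $B$ and cost at most $\vartheta$. One can delete at most $b$ elements outside $B$ from each set so that independent samples of the pruned sets satisfy*
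$$\Pr\big[g(A_1\cup\dots\cup A_N)>(\psi(N)+\eta)\vartheta\big]\le\eta\qquad(1\le N\le N_0).$$

*Proof.* If $\vartheta=0$, the claim follows from (2). Otherwise scale so that $\vartheta=1$. We use induction on $N_0$, the case $N_0=1$ being immediate. Put $N=N_0$ and $\xi=\eta/(3K)$, and first prune for the parameters $(N-1,\xi)$. Further deletions preserve those guarantees, by monotonicity.

If $N=2j$, apply (2) to two unions of $j$ samples. By (4), the cost is at most $\psi(N)+K\xi$ with probability at least $1-2\xi$.

Now let $N=2j+1$. Let $U_1,U_2$ be independent unions of $j$ samples, and let $A$ be the remaining sample. Fix an order on $V$. For $v\in A$ and $i\in\{1,2\}$, define
$$\ell_i(v)=g\big(v\mid U_i\cup\{w\in A:w<v\}\big).$$
These numbers sum to $g(A\mid U_i)\le K^N$. By supermodularity,
$$g(U_i\cup P)\le g(U_i)+\sum_{v\in P}\ell_i(v)\qquad(P\subseteq A). \tag{6}$$

Let $\bar\ell(v)=\mathbb E[\ell_1(v)\mid A]$. Obtain $A'$ by deleting every $v$ with $\bar\ell(v)>\xi^3/K^N$. This rule depends only on $A$ and deletes at most $K^{2N}/\xi^3$ elements. It deletes nothing from $B$, because $B\subseteq U_1$. By independence,
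$$\mathbb E\Big[\sum_{v\in A'}\ell_1(v)\ell_2(v)\ \Big|\ A\Big]=\sum_{v\in A'}\bar\ell(v)^2\le\xi^3.$$
So with probability at least $1-\xi$, every $v\in A'$ has $\min\{\ell_1(v),\ell_2(v)\}\le\xi$. Assume this event.

Consider the polytope of vectors $y\in[0,1]^{A'}$ with
$$\sum_{v\in A'}y_v\ell_i(v)=\tfrac12\sum_{v\in A'}\ell_i(v)\qquad(i=1,2).$$
It contains the all-$\frac12$ vector, and any vertex has at most two fractional coordinates. Take a vertex. Put $v$ in $P_1$ if $y_v=1$ and in $P_2$ if $y_v=0$. Put each fractional element in a part $P_i$ for which $\ell_i(v)\le\xi$. By (6),
$$g(U_i\cup P_i)\le\tfrac12\big(g(U_i)+g(U_i\cup A)\big)+2\xi\qquad(i=1,2).$$

Apply the induction hypothesis to the four sets on the right, and then use (2) and (4). With probability at least $1-5\xi\ge1-\eta$,
$$g(U_1\cup U_2\cup A')\le K\Big(\tfrac12\big(\psi(j)+\psi(j+1)\big)+3\xi\Big)=\psi(N)+\eta.$$
Applying the same deletion rule to the samples inside $U_1$ and $U_2$ can only lower this cost. ∎

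**Theorem 3.3 (Guarantee of Algorithm 1).** *There is a constant $C=C(K,t,\varepsilon)$ such that Algorithm 1 makes polynomially many queries, always satisfies (5), and with probability at least $1-\varepsilon$ returns $R$ with*
$$h(R)\ge(1-e^{-t}-2\varepsilon)H-C\mu.$$

*Proof.* Write $t'=(1-\varepsilon)t$ and $R'=R(z')$.

*Cost.* Define $\Delta(y)=\Psi(y)\vartheta-(1-e^{-y})g(B)$, so that (5) reads $g(R\mid B)\le\Delta(t)$. The function $\Delta$ is convex and $\Delta(0)=0$. Also $\Delta(t)\ge(t-1+e^{-t})\vartheta$, so the empty set satisfies (5).

Apply Lemma 3.1 to $g(B\cup\cdot)$ and the pruned sets, with $N\sim\mathrm{Poi}(t')$. When $N=0$, the cost is $g(B)$. When $1\le N\le N_0$, Lemma 3.2 and (3) bound its expectation by $(\psi(N)+\eta+\eta K^N)\vartheta$. When $N>N_0$, it is at most $K^N\vartheta$. Since $\mathbb E K^N$ is finite, we may choose $N_0$ and $\eta$, depending only on $K,t,\varepsilon$, so that
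$$\mathbb E\,g(R'\mid B)\le\Delta(t')+\tfrac\varepsilon2(t-1+e^{-t})\vartheta\le(1-\varepsilon/2)\Delta(t). \tag{7}$$
By Markov's inequality, $R'$ satisfies (5) with probability at least $\varepsilon/2$.

*Value.* Let $F(z)=\mathbb E\,h(R(z))$. Then $\partial_vF(z)=\mathbb E\,h(v\mid R(z))\in[0,\mu]$, and all second derivatives are at most $\mu$ in absolute value. With polynomially many samples, all estimates in Step 2 are accurate with probability at least $1-\varepsilon/2$. Assume they are.

By submodularity and monotonicity, the best admissible set has true weight at least $H-F(z)$. Since $s\le n^{-2}$, each iteration increases $F$ by at least
$$s(H-F(z)-2\mu)-\tfrac12s^2n^2\mu\ \ge\ s(H-F(z)-3\mu).$$
Thus $F(z)\ge(1-e^{-t'})H-3\mu$ at the end of Step 2. Pruning removes total mass at most $tb$, so
$$F(z')\ge(1-\varepsilon)(1-e^{-t})H-(3+tb)\mu.$$

The Efron–Stein inequality and submodularity give
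$$\operatorname{Var}h(R')\le\mathbb E\sum_{v\in R'}h(v\mid R'\setminus v)^2\le\mu F(z').$$
By Chebyshev's inequality, with probability at least $1-\varepsilon/4$,
$$h(R')\ge F(z')-2\sqrt{\mu F(z')/\varepsilon}\ \ge\ (1-\varepsilon)F(z')-\mu/\varepsilon^2.$$
One sample therefore meets both requirements with probability at least $\varepsilon/4$. Step 4 amplifies this to $1-\varepsilon/2$. ∎

Taking $B=\varnothing$, $\vartheta=\theta$, $h=f$ and $\delta=\varepsilon/C$ proves part 2 of Theorem 1.2, after rescaling $\varepsilon$.

### 3.3 Impact of Large Elements

For additive costs, one guesses the most valuable elements of the optimum and keeps them. Here they may raise the cost of everything else, so we must also consider dropping them. Suppose they carry a fraction $\alpha$ of the optimum value and use a fraction $c$ of the budget.

**Lemma 3.4 (Keep or Drop).** *Suppose $t_\gamma\le\ln2$. For all $\alpha,c\in[0,1]$, there is a $t\ge0$ for which one of the following holds:*

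- *(Keep) $\ \Psi(t)+ce^{-t}\le1$ and $\alpha+(1-\alpha)(1-e^{-t})\ge1-e^{-t_\gamma}$.*
- *(Drop) $\ (1-c)\Psi(t)\le1$ and $(1-\alpha)(1-e^{-t})\ge1-e^{-t_\gamma}$.*

*Proof idea.* If keeping fails, the rest of the optimum must be cheap. A differential inequality for $\Psi$ shows that the spare budget buys enough time to recover the dropped value. The complete proof is in Appendix A.1.

*Proof of Theorem 1.1, part 1.* If $t_\gamma>\ln2$, increase $\gamma$ until $t_\gamma=\ln2$. This preserves (1) and does not change $\rho(\gamma)$.

Order an optimal set $S^*$ greedily by marginal value, and let $B$ consist of its first $q$ elements. We enumerate all feasible sets of size at most $q$, so we may assume that $B$ is known and $|S^*|>q$. Put
$$h=f(\cdot\mid B),\qquad W=\{v\notin B:f(v\mid B)\le f(B)/q\}.$$
Then $S^*\setminus B\subseteq W$ and $\mu\le\mathrm{OPT}/q$. Let $\alpha=f(B)/\mathrm{OPT}$ and $c=g(B)/\theta$. We run Algorithm 1 with this $h$ and $W$ in two ways.

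- **Keep.** Use base $B$ and budget $\theta$, and output $B\cup R$. The cost is at most $(\Psi(t)+ce^{-t})\theta$, and the value is $f(B)+h(R)$.
- **Drop.** Use base $\varnothing$ and budget $(1-c)\theta$, and output $R$. The cost is at most $(1-c)\Psi(t)\theta$, and the value is at least $h(R)$.

The set $S^*\setminus B$ is admissible in both runs; for the second, use $g(S^*\setminus B)\le g(S^*)-g(B)$. So $H\ge(1-\alpha)\mathrm{OPT}$ in both.

Try every positive multiple $t$ of $\varepsilon$ up to $\ln(1/\varepsilon)$. Return the best feasible set found, counting the enumerated sets themselves. Both cost bounds are nondecreasing in $t$. Hence capping the time from Lemma 3.4 and rounding it down preserves feasibility and loses at most $2\varepsilon\,\mathrm{OPT}$.

The constant $C$ does not depend on $q$. Choose $q\ge C/\varepsilon$ for all the times tried. The expected value is then at least $(\rho(\gamma)-O(\varepsilon))\mathrm{OPT}$. ∎

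The Keep run, with the given $t$, also proves part 1 of Theorem 1.2.

### 3.4 Tightness

An algorithm that knows the cost can find highly correlated sets that are much cheaper than independent samples. We construct an objective on which such sets have little value, apart from those that the algorithm cannot locate.

**The tree.** Fix $d\ge2$ and $\eta\in(0,1/2)$. Put $m=\lceil2\eta^{-1}\ln(1/\eta)\rceil$, and let $k$ grow. Take a tree of depth $d$ in which every internal node has $km$ children, arranged in $k$ rows of $m$. The ground set consists of its $n=(km)^d$ leaves.

**The cost.** Let every internal node choose one of its rows uniformly and independently. The root is *reached*, and so is every child in the chosen row of a reached node. Let $X(S)$ count the reached leaves in $S$. Define
$$g(S)=\mathbb E\,\psi(X(S)),\qquad\theta=1.$$
There are $k^{1+m+\dots+m^{d-1}}$ possible sets of reached leaves. Thus $g$ is a $K$-doubling load cost with weights in $\{0,1\}$ and polynomially many terms.

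**The objective.** In every row of every internal node, secretly *mark* one child, uniformly and independently. Let $O$ be the set of leaves whose path from the root uses only marked children. Then $X(O)=1$ always, so $g(O)=1$. The cost does not depend on the marks.

Let $\sigma(a)=e^{-a}$ for $a\le\eta$, and $\sigma(a)=e^{-\eta}(1+\eta-a)$ for $\eta\le a\le1$. For a leaf $u$, let $f_u(S)=f^0_u(S)=\mathbf 1[u\in S]$. For an internal node $u$, with sums over its children, define
$$a_u=\frac1k\sum_{w\text{ marked}}f_w,\qquad a'_u=\frac1k\sum_{w\text{ unmarked}}f_w,\qquad s_u=\frac1k\sum_wf^0_w,$$
$$f_u=\min\{1-\eta,\ 1-\sigma(a_u)e^{-a'_u}\},\qquad f^0_u=\min\{1-\eta,\ 1-e^{-s_u}\}.$$
Let $f$ and $f^0$ be the functions at the root. Only $f$ depends on the marks.

**Lemma 3.5 (Hiding the Optimum).** *The function $f$ is normalized, monotone and submodular. It satisfies $f(v)\le k^{-d}$ for every leaf $v$, and $f(O)\ge1-d\eta$. For each fixed $S$,*
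$$\Pr[f(S)\ne f^0(S)]\le ne^{-k\eta^2/2}.$$

*Proof.* The function $\sigma$ is positive, decreasing, convex and continuously differentiable. So both partial derivatives of $1-\sigma(a)e^{-a'}$ lie in $[0,1]$ and are nonincreasing in both variables. Composing such a function with monotone submodular functions preserves monotonicity and submodularity, as does truncation. The derivative bound also gives $f(v)\le k^{-d}$. Since $1-\sigma(a)\ge a-\eta$, the value of $O$ falls by at most $\eta$ per level.

Fix $S$. Call an internal node $u$ *exposed* if $s_u\le\ln(1/\eta)$ and the average of $f^0_w(S)$ over its marked children exceeds $\eta$. This is an average of $k$ independent variables in $[0,1]$, with mean $s_u/m\le\eta/2$. By Hoeffding's inequality, $u$ is exposed with probability at most $e^{-k\eta^2/2}$.

If no node is exposed, then $f_u(S)=f^0_u(S)$ everywhere, by induction from the leaves. Indeed, if $s_u\le\ln(1/\eta)$, then $a_u\le\eta$ and the formulas coincide. Otherwise both equal $1-\eta$, because $\sigma(a)\le e^{-a}$. A union bound over the at most $n$ internal nodes completes the proof. ∎

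Next, let $\varphi$ be convex and nondecreasing on the nonnegative integers, with increments at most $\Lambda$. Write $\Phi(t)=\mathbb E\,\varphi(\mathrm{Poi}(t))$. Suppose the $Y_j$ are independent nonnegative integer variables with $\mathbb EY_j\ge p_j$, where $p_j\in[0,1]$. Then
$$\mathbb E\,\varphi\Big(\sum_jY_j\Big)\ge\Phi\Big(\sum_jp_j\Big)-\Lambda\sum_jp_j^2. \tag{8}$$
To see this, use $\varphi(y+Y)\ge\varphi(y)+Y(\varphi(y+1)-\varphi(y))$ to replace each $Y_j$ in turn by a Bernoulli variable of mean $p_j$. That variable can be coupled to $\mathrm{Poi}(p_j)$ with expected absolute difference $2(p_j-1+e^{-p_j})\le p_j^2$.

**Lemma 3.6 (Value Forces a Poisson Load).** *For every set $S$, with $\tau=-\ln(1-f^0(S))$,*
$$\mathbb E\,\varphi(X(S))\ge\Phi(\tau)-\frac{2\Lambda}{d-1}\,\mathbb EX(S).$$

*Proof.* Write $p_u=f^0_u(S)$. Summing over the nodes at depth $i$, define
$$M_i=k^{-i}\sum_up_u,\qquad Q_i=k^{-i}\sum_up_u^2.$$
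Then $M_1\ge\tau$ and $M_d=\mathbb EX(S)$. At each internal node,
$$s_u\ge-\ln(1-p_u)\ge p_u+p_u^2/2.$$
Hence $M_{i+1}\ge M_i+Q_i/2$. So some depth $i\in\{1,\dots,d-1\}$ has $M_i\ge\tau$ and $Q_i\le2M_d/(d-1)$.

Let $X_u$ count the leaves of $S$ reached when the process starts at $u$. Since $p_u\le s_u$, induction gives $\mathbb EX_u\ge p_u$.

Condition on the set $I$ of reached nodes at depth $i$. Then $X(S)=\sum_{u\in I}X_u$ is a sum of independent variables, and (8) gives
$$\mathbb E[\varphi(X(S))\mid I]\ge\Phi\Big(\sum_{u\in I}p_u\Big)-\Lambda\sum_{u\in I}p_u^2.$$
Each node at depth $i$ is reached with probability $k^{-i}$. By Jensen's inequality, the expectation of the right side is at least $\Phi(M_i)-\Lambda Q_i$. ∎

*Proof of the lower bound in Theorem 1.2.* Let $\varphi\le\psi$ agree with $\psi$ up to a large integer and continue linearly. Choose that integer so that $\Phi(t+\varepsilon)>\Psi(t)$. Then choose $d$ so that
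$$\Big(1+\frac{2\Lambda}{d-1}\Big)\Psi(t)<\Phi(t+\varepsilon),$$
and put $\eta=\varepsilon/d$. Since $\mathbb EX(S)\le g(S)$, Lemma 3.6 shows that $g(S)\le\Psi(t)$ implies $f^0(S)\le1-e^{-t}+\varepsilon$.

Consider an algorithm that makes at most $Q$ queries. Fix its random choices and answer its queries using $f^0$. The resulting queries and output do not depend on the marks. By Lemma 3.5, $f$ agrees with $f^0$ on all of them, except with probability at most $(Q+1)ne^{-k\eta^2/2}$. When they agree, the run on $f$ is identical.

So for some marking, the algorithm's expected value is at most
$$1-e^{-t}+\varepsilon+(Q+1)ne^{-k\eta^2/2},$$
while $\mathrm{OPT}\ge1-\varepsilon$. Here $k=n^{1/d}/m$, and singleton values tend to zero as $k$ grows. Rescaling $\varepsilon$ proves the claim. ∎

*Proof of Theorem 1.1, part 2.* Taking $t=t_\gamma$ above gives the bound $1-e^{-t_\gamma}$. For the bound $1/2$, add one element $v_0$, which $X$ and $f$ ignore. Keep the budget at one, and define
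$$g'(S)=\mathbf 1[v_0\in S]\Big(1+\gamma m^{-d}\,\mathbb E(X(S)-1)_+\Big),\qquad f'(S)=\tfrac12\mathbf 1[v_0\in S]+\tfrac12f(S).$$

All marginals of $g'$ are nonnegative and nondecreasing, so $g'$ is monotone and supermodular. Since $X\le m^d$, we have $g'\le1+\gamma\le1/(1-\gamma)$. This proves (1) when $v_0\in T$. If $v_0\notin T$ and $g'(S)\le g'(T)$, then $v_0\notin S$, and both sides of (1) are zero.

The set $O\cup\{v_0\}$ is feasible and has value at least $1-d\eta$. A set without $v_0$ has value at most $1/2$. A feasible set with $v_0$ has $X(S)\le1$ always. For such a set, Lemma 3.6 with $\varphi(j)=(j-1)_+$ gives
$$\tau-1+e^{-\tau}\le2/(d-1).$$
Thus $f^0(S)\le\varepsilon$ for large $d$. With $\eta=\varepsilon/d$, the same query argument completes the proof. ∎

### 3.5 Load Costs in Polynomial Time

*Proof idea for Theorem 1.3.* We give each term of the cost its own distribution over sets and require only that their marginals agree. These conditions form a linear program of polynomial size. Lemma 3.1 applies term by term, and convexity takes the place of pruning. The lower bound was proved in Section 3.4. Details are in Appendix A.2.

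### 3.6 The Online Problem

*Proof idea for Theorem 1.4.* We first discard all but about a $K^{-2/3}$ fraction of the active elements. By Lemma 3.1 and (3), the survivors cost at most half the budget in expectation. We then accept a survivor when its ratio of weight to marginal cost passes a fixed threshold. The complete proof is in Appendix A.3.

## 4 Conclusions and Remarks

For known costs, curvature determines the optimal query-efficient ratio through the function $\Psi$. At high curvature, the decisive quantity is the cost of a union of three feasible sets, and this produces the exponent $2/3$. At low positive curvature, one valuable element limits the ratio to $1/2$. In particular, for $0<\gamma<1-\ln2$, no algorithm with polynomially many queries can match the ratio of [17] without some overflow.

For general costs, our algorithms are query-efficient, and they run in polynomial time given a routine for linear objectives under the budget. We do not claim that $\rho(\gamma)$ is attainable when the cost is also limited to polynomially many value queries. With overflow and large elements, Theorem 1.2 leaves an additive gap of $e^{-t}$ in the overflow factor. We have not addressed the additional effect of curvature in the objective.

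## A Complete Proofs

### A.1 Keep or Drop

*Proof of Lemma 3.4.* Write $T=t_\gamma$, $D=e^T-1\le1$ and $\lambda=\max\{1,(K-1)/2\}$. Define
$$J(y)=e^y\Psi(y)-e^y+1=\sum_{N\ge2}(\psi(N)-1)\frac{y^N}{N!}.$$
Then $J(T)=1$, and $J(rT)\le r^2$ for $r\in[0,1]$. We need three further inequalities.

First, $\psi(N+1)-\psi(N)\le\lambda(\psi(N)+1)$. This is immediate for $N=0,1$, and it follows from the slope formula in Section 2 for $N\ge2$. Taking Poisson expectations gives $\Psi'\le\lambda(\Psi+1)$. Hence
$$\Psi(y)+1\le2e^{\lambda(y-T)}\qquad(y\ge T). \tag{9}$$

Second, $\lambda DT\le1$. This is clear if $\lambda=1$. Otherwise, convexity gives $\psi(N)-1\ge(K-1)(N-1)\ge\lambda N$ for $N\ge2$, so $1=J(T)\ge\lambda TD$.

Third, for $r\in(0,1]$,
$$e^{rT}-D\ \ge\ 2^r-1\ \ge\ (r+r^3)/2. \tag{10}$$
The first inequality holds because $e^{rT}-e^T+1$ is nonincreasing in $T$, and $T\le\ln2$. For the second, the power series of $2(2^r-1)-r$ has nonnegative coefficients that sum to one. Its mean exponent is $4\ln2-1<3$, so Jensen's inequality bounds it below by $r^3$.

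If $\alpha\ge1-e^{-T}$, then Keep holds with $t=0$. Otherwise write $1-\alpha=e^{-(1-r)T}$ with $r\in(0,1]$. The time $t=rT$ meets the value condition of Keep with equality. If it meets the cost condition too, we are done. So assume $\Psi(rT)+ce^{-rT}>1$, which gives
$$1-c<J(rT)\le r^2.$$

For $y\in(0,1]$, define $u(y)=-\ln(1-De^{-yT})$. Then $u(1)=T$, and the time $t=u(r)\ge T$ meets the value condition of Drop with equality. By (10) and $\lambda DT\le1$,
$$\lambda(u(r)-T)=\int_r^1\frac{\lambda DT}{e^{yT}-D}\,dy\le\int_r^1\frac{2\,dy}{y+y^3}=\ln\frac{1+r^2}{2r^2}.$$
Now (9) gives $\Psi(u(r))\le r^{-2}$. Therefore $(1-c)\Psi(u(r))\le1$, and Drop holds. ∎

### A.2 Load Costs

*Proof of Theorem 1.3.* It suffices to obtain Theorem 3.3 in polynomial time. Write $a_e(S)=\sum_{v\in S}a_{ev}$. Let $\mathcal P$ be the set of $x\in[0,1]^W$ for which there are distributions $\mathcal D_e$ on subsets of $W$, each with marginals $x$, such that
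$$\sum_e\mathbb E_{A\sim\mathcal D_e}\,\varphi_e(a_e(B\cup A))\le\vartheta.$$
The set $\mathcal P$ is convex and contains the indicator vector of every admissible set.

For each $e$, form a layered graph whose nodes record the number of elements considered and their accumulated load. Each arc includes or excludes the next element. Distributions over subsets give unit flows in this graph, and every unit flow decomposes into such a distribution. The marginals and the expected cost are linear in the flow. So $\mathcal P$ is the projection of a linear program of polynomial size.

Run Step 2 of Algorithm 1 over $\mathcal P$, and skip the pruning. This yields $z'=t'x$ with $x\in\mathcal P$, and the value analysis is unchanged.

We have $\varphi_e(Ny)\le\psi(N)\varphi_e(y)$ for all $N\ge1$. Indeed, this holds at powers of two, and the left side is convex in $N$. Let $A_1,\dots,A_N$ be independent samples from $\mathcal D_e$, and put $Z_j=a_e(B\cup A_j)$. Then
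$$\varphi_e\big(a_e(B\cup A_1\cup\dots\cup A_N)\big)\le\frac1N\sum_j\varphi_e(NZ_j)\le\frac{\psi(N)}N\sum_j\varphi_e(Z_j).$$
Apply Lemma 3.1 to each term and sum over $e$. This gives $\mathbb E\,g(B\cup R(t'x))\le\Psi(t')\vartheta+e^{-t'}g(B)$, which implies (7). The rest of the proof is unchanged. ∎

### A.3 The Online Problem

*Proof of Theorem 1.4.* Let $t=0.4K^{-2/3}$. Make each active element $v$ a *candidate* with probability $(1-e^{-tx_v})/x_v$. The set $R$ of candidates is distributed as $R(tx)$. By Lemma 3.1 and (3),
$$\mathbb E\,g(R)\le(e^{0.4}-1)\theta\le\theta/2.$$

Fix weights $w\ge0$. Put $\bar w=\mathbb E\,w(R)\ge t\,(w\cdot x)/2$ and $\lambda=\bar w/\theta$. We simulate a set $S$, initially empty. When a candidate $v$ arrives and $g(S)\le\theta$, add it if $w_v\ge\lambda g(v\mid S)$.

Let $S_v$ be the simulated set just before $v$ arrives. The final set satisfies
$$w(S)=\lambda g(S)+\sum_{v\in R}\mathbf 1[g(S_v)\le\theta]\,\big(w_v-\lambda g(v\mid S_v)\big)_+.$$
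By supermodularity, $\sum_{v\in R}g(v\mid S_v)\le g(R)$. Let $p$ be the probability that the final set exceeds the budget. The event $g(S_v)\le\theta$ has probability at least $1-p$ and is independent of whether $v\in R$. Therefore
$$\mathbb E\,w(S)\ge\lambda\theta p+(1-p)\bar w-\lambda\theta/2=\bar w/2.$$

Toss a fair coin in advance. On heads, select the elements that the simulation adds without exceeding the budget. On tails, select only the element that makes it exceed the budget, if there is one. That element is feasible on its own, since $x_v>0$. This online rule always selects a feasible set, and its expected weight is at least
$$\bar w/4\ge K^{-2/3}(w\cdot x)/20.$$

For a fixed order, the vectors of selection probabilities achievable by online rules form a polytope. The last inequality holds for every $w\ge0$. By separation, the polytope contains a vector that dominates $K^{-2/3}x/20$.

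For the upper bound, take $m$ disjoint blocks of $k$ elements. Choose one uniform element from each block independently, and let $X(S)$ count the chosen elements in $S$. The cost $g(S)=\mathbb E\,\psi(X(S))$ has curvature at most $\gamma$. With $\theta=1$, each block is feasible, so $x\equiv1/m$ is a convex combination of feasible sets.

Every feasible set has $|S|/k=\mathbb EX(S)\le1$. As $k\to\infty$, with probability tending to one, every block has at most $2k/m$ active elements. Choose $\varphi\le\psi$ as in Section 3.4, with $\Phi(t_\gamma+\varepsilon)>1$. On that event, (8) shows that every feasible set of active elements satisfies
$$1\ge\Phi(|S|/k)-2\Lambda/m.$$
For large $m$, this forces $|S|\le(t_\gamma+\varepsilon)k$. Since $\sum_vx_v=k$, any $c$-selectable scheme has $c\le t_\gamma+\varepsilon+o(1)$. ∎
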